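# Approximation below the harmonic bound for the 2-stage stochastic matroid base problem with many scenarios

Claude

*Autonomous unpublished manuscript*

**Keywords:** Two-stage stochastic matroid base problem; Randomized rounding; Greedy algorithm

**Abstract.** In the 2-stage stochastic matroid base problem, part of a base is bought at known prices, and the rest is bought after one of $k$ explicitly listed cost scenarios has occurred. Fukunaga, Ravi, Rudenko and Tang gave an $O(\log r+\log k)$-approximation for matroids of rank $r$. For nonnegative costs, any matroid given by an independence oracle, and all sufficiently large $k$, we give a randomized polynomial-time algorithm with expected approximation ratio $\ln k-\ln\ln\ln k+O(\ln\ln\ln\ln k)$. This ratio is independent of the rank, and it lies below the harmonic number $H_k$ by an amount that tends to infinity.

## 1. Introduction

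We study the purchase of a matroid base in two stages. Current prices are known, while future prices follow one of $k$ given scenarios. An element bought now is useful in every scenario, whereas a later purchase can be adapted to the prices that occur. The task is to minimize the expected price of the base.

Dhamdhere, Ravi and Singh [5] gave an $O(\log n+\log k)$-approximation for spanning trees in $n$-node graphs, together with logarithmic hardness. Fukunaga, Ravi, Rudenko and Tang [7] obtained a deterministic $O(\log r+\log k)$-approximation for every matroid of rank $r$. A maximization version is studied in [17].

A stronger benchmark follows from Wolsey's theorem on submodular set cover [16]. Applied to a sum of $k$ rank functions, it gives the ratio $H_k=\ln k+\Theta(1)$; see Section 2. Gupta, Talwar and Wieder [9] use a similar greedy argument for multistage matroid maintenance. The harmonic bound has been hard to improve even for weighted set cover with sets of size at most $k$. For that problem, Gupta, Lee and Li [8] reach $H_k-\Omega(\log^2k/k)$ for fixed $k$, and Trevisan [15] proves hardness of $\ln k-O(\ln\ln k)$.

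**Our contribution.** For nonnegative costs and all $k$ above an absolute constant, we give a randomized polynomial-time algorithm whose expected cost is at most
$$\ln k-\ln\ln\ln k+17\ln\ln\ln\ln k+O(1)$$
times the value of the natural LP relaxation (Theorem 4). The matroid is accessed only through an independence oracle. The leading term is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The improvement over $H_k$ is asymptotic: the threshold on $k$ in our proof is very large.

Section 2 defines the problem and its relaxation. Section 3 shows that random sampling turns a matroid constraint into set cover constraints, apart from a cheap remainder. Section 4 presents the algorithm and its analysis.

## 2. Problem definition

The input consists of a matroid $M=(E,\mathcal I)$, nonnegative rational costs $c_0,c_1,\dots,c_k$ on $E$, and rational probabilities $p_1,\dots,p_k$. A solution is an independent set $E_0$ together with sets $E_i$ such that each $E_0\cup E_i$ is a base. Its cost is $c_0(E_0)+\sum_{i=1}^kp_ic_i(E_i)$.

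We use a covering formulation on the set of *items* $N=E\times\{0,\dots,k\}$. Item $(e,0)$ costs $c_0(e)$, and item $(e,i)$ costs $p_ic_i(e)$. Write $c$ for this cost vector. Let $M_i$ be the matroid on $N$ in which $(e,0)$ and $(e,i)$ are copies of $e$ and all other items are loops.

Every solution gives a common spanning set of $M_1,\dots,M_k$ of the same cost. Conversely, from a common spanning set we can take a maximal independent subset of its first-stage items and extend it in each scenario, at no greater cost.

It therefore suffices to find a cheap common spanning set of $k$ arbitrary matroids on $N$. We buy and contract all items of cost zero, so that $c>0$. The sum of the $k$ rank functions is an integer-valued monotone submodular function whose singleton values are at most $k$. This is why [16] gives the ratio $H_k$.

For a matroid on $N$, let $d(F)=\operatorname{rank}(N)-\operatorname{rank}(F)$. Call $x\in\mathbb R^N_{\ge0}$ *feasible* for the matroid if $x(N\setminus F)\ge d(F)$ for all $F\subseteq N$. We keep contracted items as loops, so feasibility is preserved under contraction. Define
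$$\mathrm{LP}(F)=\min\{c\cdot x: x\text{ is feasible for every }M_i/F\},\qquad X=\mathrm{LP}(\varnothing).$$
The value $X$ is a lower bound on the optimum. The LP is solvable in polynomial time, since separation is submodular minimization.

Let $g_i(F)$ be the minimum cost of a base of $M_i/F$, and let $g=\sum_ig_i$.

## 3. Properties of matroids

Sampling at the rates of a feasible vector makes $d$ decay at least as fast as $\mathrm e^{-t}$. We show that the decay is faster unless there are parallel classes of fractional mass close to one. Such a class behaves like a set cover constraint, because any one of its items spans it.

**Notation.** In this section $M$ is a matroid on $N$ of rank $\rho$, and $x$ is feasible for $M$. Put $N_{\le\tau}=\{e:c_e\le\tau\}$. Copies of each item $e$ arrive according to independent Poisson processes of rates $x_e$, and $R_t$ is the multiset of arrivals up to time $t$. We use the Mecke formula [11]:
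$$\mathbb E\sum_{p\in R_t}f(p,R_t-p)=t\sum_ex_e\,\mathbb Ef(e,R_t).\tag{1}$$

We need two classical results.

**Theorem 1** (Edmonds; see [13, Chapter 40]). *A vector is feasible if and only if it dominates a convex combination of incidence vectors of bases.*

**Theorem 2** ([2]). *For any bases $B,B'$ there is a bijection $\pi:B'\to B$ such that $B-\pi(e)+e$ is a base for every $e\in B'$.*

The first lemma is a weighted form of the Poisson clock argument of Calinescu et al. [4]. Its exchange step resembles the bridge lemma of [3]. See [10] for refinements of the clock argument in terms of rank and girth.

**Lemma 1.** *Let $u$ be feasible for $M$, let $w\ge0$, and put*
$$\kappa(F)=\min\{w\cdot z: z\le u,\ z\text{ feasible for }M/F\}.$$
*If $y$ is feasible for $M/F$, then $\sum_ey_e(\kappa(F)-\kappa(F+e))\ge\kappa(F)$. Consequently, $\mathbb E\kappa(F\cup R_t)\le\mathrm e^{-t}\kappa(F)$.*

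**Proof.** By Theorem 1, some minimizer has the form $z=\mathbb E\mathbf 1_B$ for a random base $B$ of $M/F$. Fix a base $B'$ of $M/F$, and take bijections $\pi_B:B'\to B$ from Theorem 2. For $e\in B'$, the vector $\mathbb E\mathbf 1_{B-\pi_B(e)}\le z$ is feasible for $M/(F+e)$. Hence
$$\sum_{e\in B'}(\kappa(F)-\kappa(F+e))\ge\mathbb E\,w(B)=\kappa(F).$$
The vector $y$ dominates a convex combination of such bases $B'$, and $\kappa$ is nonincreasing. This gives the first claim. Taking $y=x$ gives $\frac{d}{dt}\mathbb E\kappa(F\cup R_t)\le-\mathbb E\kappa(F\cup R_t)$, and the second claim follows. □

With $u=\mathbf 1$, the lemma applies to $d$ and to each $g_i$.

Fix $0<\xi\le1/4$, and set $s=\xi/24$ and $\gamma=\xi^2/3000$.

**Definition 1** (Block). For $w\ge0$, a *$w$-block* of $M/F$ is a vector $0\le b\le x$ with $b(N)=1-\xi$ and $w\cdot b\le1$, whose support lies in one parallel class of nonloops of $M/F$.

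Starting from the span of $F$, repeatedly add the support of a $w$-block of the current contraction and take the span. Denote the final flat by $\mathrm{cl}_w(F)$.

Suppose that $F'\supseteq F$ is a flat and that $M/F'$ has no $w$-block. Then this procedure never leaves $F'$, because the first block to leave $F'$ would be a block of $M/F'$. Thus $\mathrm{cl}_w(F)$ is the smallest such flat. In particular, $\mathrm{cl}_w$ is well defined, monotone and idempotent.

**Lemma 2.** *If some feasible $z\le x$ has $w\cdot z\le\rho/4$, then $\mathbb E\,d(\mathrm{cl}_w(R_s))\le\mathrm e^{-(1+\gamma)s}\rho$.*

**Proof.** We may assume that $z$ is a convex combination of bases, so $z(N)=\rho$ and $z(F)\le\operatorname{rank}(F)$ for all $F$. By monotonicity, we may sample at rates $z$ instead of $x$. Put $a(t)=\mathbb E\,z(\operatorname{span}R_t)$. Then
$$a(t)\le t\rho,\qquad \tfrac d{dt}\mathbb E\,d(R_t)=a(t)-\rho.$$

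Suppose first that $a(t)\le(1-4s)t\rho$ throughout $[s/4,s/2]$. Integration gives
$$\mathbb E\,d(R_s)\le\Big(1-s+\frac{s^2}2-\frac{3s^3}8\Big)\rho\le\Big(\mathrm e^{-s}-\frac{s^3}5\Big)\rho\le\mathrm e^{-(1+\gamma)s}\rho.$$

Otherwise, choose $0<t\le s$ with $a(t/2)>(1-4s)t\rho/2$, and write $R=R_t$. Let $I$ consist of the arrivals $p$ not spanned by $R-p$, and let $J=R\setminus I$. By (1), $\mathbb E|J|=ta(t)\le st\rho$.

For $e\in\operatorname{span}R$, let $I(e)=\{p\in I:e\notin\operatorname{span}(R-p)\}$. Since $I$ is independent in $M/J$, we have $e\in\operatorname{span}(J\cup I(e))$. Let $n_0,n_1,n_2$ be the $z$-masses of the spanned items with $|I(e)|=0$, $|I(e)|=1$ and $|I(e)|\ge2$, respectively. Then $n_0\le|J|$ and $n_0+n_1+n_2\le|R|$.

Keeping each arrival with probability $1/2$ produces a copy of $R_{t/2}$. This copy spans $e$ only if all of $I(e)$ is kept. Therefore
$$a(t/2)\le\mathbb E[n_0+n_1/2+n_2/4]\le\tfrac14\mathbb E[3|J|+n_1+|R|],$$
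which gives $\mathbb En_1\ge(1-11s)t\rho$.

For $p\in I$, put $Q_p=\{e:I(e)=\{p\}\}$, and let $I'=\{p:z(Q_p)\ge1-\xi\}$. All sets $Q_p$ with $p\in I'$ are spanned by $J\cup I'$. Hence
$$n_1\le|J|+|I'|+(1-\xi)(|R|-|I'|).$$
It follows that $\mathbb E|I'|\ge(1-12s/\xi)t\rho=t\rho/2$.

The set $Q_p$ lies in the parallel class of $p$ in $M/(R-p)$. By (1), the parallel classes of $M/R_t$ with $z$-mass at least $1-\xi$ therefore have expected total mass at least $\rho/2$. Those classes $P$ with $\sum_{e\in P}w_ez_e>z(P)$ have total mass at most $\rho/4$. Each of the others supports a $w$-block, so it lies in $\mathrm{cl}_w(R_t)$. This flat consequently has expected rank at least $\rho/4$, and
$$\mathbb E\,d(\mathrm{cl}_w(R_s))\le3\rho/4\le\mathrm e^{-(1+\gamma)s}\rho.\qquad\square$$

**Lemma 3.** *For every $w\ge0$ and $t\ge0$,*
$$\mathbb E\,d(\mathrm{cl}_w(R_t))\le2\mathrm e^{-t}(4\,w\cdot x+\mathrm e^{-\gamma t}\rho).$$

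**Proof.** Define $\kappa$ as in Lemma 1 with $u=x$, and put $F_j=\mathrm{cl}_w(R_{js})$. Apply Lemma 2 to $M/F_j$ if $\kappa(F_j)\le d(F_j)/4$, and apply Lemma 1 to $d$ otherwise. In both cases,
$$\mathbb E[d(F_{j+1})\mid F_j]\le\mathrm e^{-s}\big(\mathrm e^{-\gamma s}d(F_j)+4(1-\mathrm e^{-\gamma s})\kappa(F_j)\big).$$
Lemma 1 also gives $\mathbb E\kappa(F_j)\le\mathrm e^{-js}\,w\cdot x$. By induction, $\mathrm e^{js}\,\mathbb E\,d(F_j)\le4\,w\cdot x+\mathrm e^{-\gamma js}\rho$. Take $j=\lfloor t/s\rfloor$ and use $\mathrm e^{(1+\gamma)s}\le2$. □

We can now extract the set cover constraints.

**Definition 2** (Demand). A *demand* $v$ consists of a vector $b_v\ge0$ and a number $m_v>0$ such that $b_v(N)=1$ and $b_v(N_{\le m_v})\ge1/2$. A vector $y\ge0$ *covers* $v$ if $y(\operatorname{supp}b_v)\ge1$.

**Lemma 4.** *Let $\Lambda=\log_2(1/\xi)$ and $t\ge0$. There are a set $D\subseteq N$ and a finite family $V$ of demands, both determined by $R_t$, with the following properties.*

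1. *Every $v\in V$ satisfies $b_v\le x/(1-2\xi)$ and $c\cdot b_v\le4\Lambda m_v$.*
2. *We have $\mathbb E\,m(V)\le200\mathrm e^{-t}\,c\cdot x$ and $\mathbb E\,c(D)\le200\mathrm e^{-(1+\gamma)t}\,c\cdot x$.*
3. *If $y$ covers all of $V$, then $y+\mathbf 1_D$ is feasible for $M/R_t$.*

**Proof.** Put $\Gamma=\mathrm e^{\gamma t}$. For $\tau\in\{2^j:j\in\mathbb Z\}$, define
$$w_\tau(e)=\begin{cases}0,&c_e\le\tau,\\4+\Lambda^{-1}\min\{c_e/\tau,\xi^{-2}\},&c_e>\tau.\end{cases}$$
Start with $F=\operatorname{span}R_t$ and process the values $\tau$ in increasing order. Phase $\tau$ has two parts, and $F$ is replaced by its span after every step.

- While some item of $N_{\le\tau/\Gamma}$ lies outside $F$, add it to $F$ and to $D$.
- While $M/F$ has a $w_\tau$-block, record the block and add its support to $F$.

Nothing happens for sufficiently small $\tau$, and eventually $F=N$.

A block recorded in phase $\tau$ has mass at most $1/4$ on costs above $\tau$. It has mass at most $\Lambda\xi^2\le\xi$ on costs above $\tau/\xi^2$. Delete the latter part. The remainder has mass at least $1-2\xi\ge1/2$ and cost at most $(1+\Lambda)\tau$. Normalize it to obtain $b_v$, and set $m_v=\tau$. This is a demand satisfying property 1.

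Each step raises the rank of $F$ by one. Hence the number of steps in phase $2\tau$ is at most $d(\mathrm{cl}_{w_\tau}(R_t\cup N_{\le\tau/\Gamma}))$. We bound this by Lemma 3, applied to $M/N_{\le\tau/\Gamma}$, whose rank is at most $x(N\setminus N_{\le\tau/\Gamma})$. Summing geometric series gives
$$\sum_\tau\tau w_\tau(e)\le\Big(8+\frac{2\Lambda+3}\Lambda\Big)c_e\le12c_e,\qquad\sum_\tau\tau\,x(N\setminus N_{\le\tau/\Gamma})\le2\Gamma\,c\cdot x.$$
Charge $\tau$ for every step in phase $\tau$. The expected total charge is at most $4\mathrm e^{-t}(48+2)\,c\cdot x$. This charge bounds both $m(V)$ and $\Gamma c(D)$, which proves property 2.

Finally, the supports of the demands are disjoint. The set $D$, together with one arbitrary item from each support, spans $M/R_t$. Choose these items with probabilities proportional to $y$. This shows that $y+\mathbf 1_D$ dominates a convex combination of spanning sets, and property 3 follows. □

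## 4. Algorithm

### 4.1. Overview

For $k$ above a sufficiently large absolute constant, put
$$t_k=\lceil\ln k-\ln\ln\ln k+17\ln\ln\ln\ln k\rceil+6.$$

**Algorithm 1.**

**Input:** matroids $M_1,\dots,M_k$ on $N$ and costs $c>0$.
**Output:** a common spanning set $R$.

1. Compute an optimal solution $x$ of the LP.
2. Put each item $e$ into $R$ independently with probability $\min\{1,t_kx_e\}$.
3. While $g(R)>0$, add an item $e$ maximizing $(g(R)-g(R+e))/c_e$.

Line 3 is the greedy rule of [7], applied to the covering formulation. Randomized rounding followed by a repair step is also a standard scheme; see, for example, [14].

The point of our analysis is that line 2 can stop early. After it, the standard bound on the cost of repairing each scenario separately still exceeds $X$ by an unbounded factor. We show that a joint fractional repair costs only $o(X)$ in expectation, and that line 3 then costs $O(X)$. The constructions of Section 3 and Section 4.2 are used only in the analysis.

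### 4.2. Preprocessing

We first bound the cost of covering the demands that a sample misses.

**Theorem 3.** *Let $\lambda$ be sufficiently large, let $\ell=\ln\lambda$, and suppose that $\lambda\ell^{16}\le\ln T\le\lambda^2$. Let $x\ge0$, and let $V$ be a finite family of demands with $b_v\le x$ and $c\cdot b_v\le\lambda^2m_v$. Sample $R_T$ at rates $x$. The minimum cost of a vector covering all demands whose supports miss $R_T$ has expectation*
$$O\Big(\frac{c\cdot x}\ell+\frac{m(V)}{\lambda\mathrm e^T}\Big).$$

We construct the cover by multiplying $x$ by weights that evolve as martingales, in the spirit of the semi-random method [12]. The weights have small expectations, but are large around a demand that the sample misses. We use the parameters
$$L=\lceil\lambda\ell^6\rceil,\quad\varepsilon=1/L,\quad K=\mathrm e^{L\ell^3},\quad K_0=K^{1/8},\quad\beta=1/(4\ell),$$
$$\theta_t=\lambda\mathrm e^{T-t},\qquad s_t=T-t+1.$$

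**A continuous representation.** Replace each item $e$ by an interval of length $x_e$ on which $c$ equals $c_e$. Let $\Omega$ be the disjoint union of these intervals. Let $P_v$ consist of the initial segments of lengths $b_v(e)$, so that $|P_v|=1$. A function $z\ge0$ on $\Omega$ with $\int_{P_v}z\ge1$ gives a vector of cost $\int cz$ that covers $v$.

Generate the sample by a unit-rate Poisson process of *points* on $\Omega\times[0,T]$. A point in $P_v$ *hits* $v$. It suffices to cover the demands that are never hit. Let $\mathbb P^v$ be the law conditioned on $v$ never being hit. Under this law, the points form a Poisson process on $\Omega\setminus P_v$.

All functions on $\Omega$ below are constant on the cells of a finite partition, so only finitely many Poisson clocks are involved. The *drift* of a process is its conditional expected rate of change. Jump sizes are evaluated just before the jump.

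**Cores.** If $P_v$ contains a location of cost at most $m_v/\lambda$, buy the corresponding item whenever $v$ is never hit. This costs at most $m(V)/\theta_0$ in expectation, and we discard these demands.

For any other $v$, at least half of $P_v$ has cost in $(m_v/\lambda,m_v]$. This range meets at most $2\ell$ dyadic intervals. We can therefore choose a power of two $a_v<2m_v$ and a *core* $C_v\subseteq P_v$ of measure $\beta$ on which
$$c\in(a_v/2,a_v]\cap(m_v/\lambda,m_v].$$
Put $S(\omega)=\{v:\omega\in C_v\}$. Any $u,v\in S(\omega)$ satisfy $a_u=a_v$ and $m_u\le\lambda m_v$.

**Cleaning.** A demand is *alive* until it is hit or cleaned. Whenever the alive demands with $\zeta\in P_v$ have total $m$-weight at least $\theta_tc(\zeta)$, buy the item at $\zeta$ and declare these demands *cleaned*.

Each alive demand is hit at rate one. Hence the cleaning cost so far plus $\sum_{v\text{ alive}}m_v/\theta_t$ is a supermartingale, and cleaning costs at most $m(V)/\theta_0$ in expectation. It ensures that, for all $\zeta,\omega,t$,
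$$\sum_{v\text{ alive},\ \zeta\in P_v}m_v\le\theta_tc(\zeta),\qquad|\{v\in S(\omega):v\text{ alive}\}|\le\theta_t.\tag{2}$$

Put $\delta_{uv}=|P_u\cap P_v|$. Call $u$ and $v$ *far* at time $t$ if $\delta_{uv}<1/(Ks_t)$, and *near* otherwise. Far pairs remain far, and every demand is near itself. The next lemma shows that fluctuations caused by far demands average out over a core.

**Lemma 5.** *Fix $v$. For $\omega\in C_v$, let $F_\omega$ be a bounded $\mathbb P^v$-martingale on $[t',T]$, given by compensated jumps at the points. Suppose that a point $(\zeta,t)$ changes $F_\omega$ by at most*
$$\frac{K^{1/3}}{\theta_t}\,\big|\{u\in S(\omega):u\text{ alive},\ u\text{ far from }v,\ \zeta\in P_u\}\big|.$$
*Then, given the history up to $t'$, the average $\beta^{-1}\int_{C_v}F_\omega(t)\,d\omega$ has variance at most $\lambda^{-3}$ for every $t$.*

**Proof.** The absolute jump $J(\zeta)$ of the average satisfies
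$$J(\zeta)\le\frac{K^{1/3}}{\beta\theta_t}\sum_{u\text{ alive and far from }v,\ \zeta\in P_u}|C_u\cap C_v|.$$
Each term is at most $1/(Ks_t)$. By (2), at most $\lambda\theta_tc(\zeta)/m_v$ terms are nonzero. Thus $J(\zeta)\le K^{-2/3}\lambda c(\zeta)/(\beta m_vs_t)$.

Also, (2) gives $\sum_{u\text{ alive}}|C_u\cap C_v|\le\beta\theta_t$, and $\int_{P_u}c\le\lambda^3m_v$ whenever the cores meet. Hence $\int cJ\le K^{1/3}\lambda^3m_v$. Combining the two bounds,
$$\int J^2\le\frac{\lambda^4}{K^{1/3}\beta s_t}.$$
The variance is the expected time integral of the squared jumps. It is at most $\lambda^4\ln(T+1)/(K^{1/3}\beta)\le\lambda^{-3}$. □

**Weights in one round.** A *round* is an interval $[t_0,t_1]\subseteq[0,T]$ with $s_{t_0}=K^{\ell^3}s_{t_1}$. Until the end of the proof of Lemma 7, we condition on the history up to $t_0$ and fix a set $A$ of demands alive at $t_0$. Independently choose $t^*\in[t_0,t_1]$ with density $1/(\ell^3s_t\ln K)$.

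Fix $\omega$, and put $S=S(\omega)\cap A$. We define processes $Z$ and $G_v$ for $v\in S$, all starting at $1$. Write
$$q_v=G_v/Z,\qquad y_v=q_v/\theta_t.$$
Initially every $v\in S$ is *active*. In the following definitions, all sums range over active demands:
$$h_v=\sum_{u\text{ near }v}y_u,\qquad\alpha_v=\frac{y_v}{2(h_v+\varepsilon)},$$
$$\varphi(\zeta)=\min\Big\{\frac12,\sum_{u:\,\zeta\in P_u}\alpha_u\Big\},\qquad\varphi_v(\zeta)=\min\Big\{\frac12,\sum_{u\text{ far from }v:\ \zeta\in P_u}\alpha_u\Big\}.$$
The processes evolve as follows.

- A point at $\zeta$ multiplies $Z$ by $1-\varphi(\zeta)$. Between points, $Z'=Z\int\varphi$.
- For active $v$, a point in $P_v$ sets $G_v$ to zero. Any other point $\zeta$ multiplies $G_v$ by $1-\varphi_v(\zeta)$. Between points, $G_v'=G_v\int_{\Omega\setminus P_v}\varphi_v$.
- A demand stops being active when it is hit or cleaned, when $q_v$ falls to $\lambda^{-2}$ or exceeds $2$, or when $Z$ reaches $K_0$. Its values $G_v,q_v,y_v$ are then frozen.

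All processes are held constant after $t_1$. Neither $Z$ nor $G_v$ jumps upward, so $Z\le K_0$ and $G_v\le2K_0$. The process $Z$ is a positive $\mathbb P$-martingale, and $G_v$ is a $\mathbb P^v$-martingale. Unless $v$ is hit, $q_v$ has no downward jumps, so $q_v\ge\lambda^{-2}$.

Informally, $G_v$ is the part of $Z$ that comes from demands far from $v$. Call the pair $(v,\omega)$ *good* if, at time $t^*$, one of the following holds:

- **(a)** $v$ has stopped because it was cleaned;
- **(b)** $v$ has stopped with $q_v=\lambda^{-2}$;
- **(c)** $v$ is active and $h_v\le\varepsilon$.

**Lemma 6.** $\displaystyle\sum_{v\in S}\mathbb E^v\big[G_v(t^*)\mathbf 1\{(v,\omega)\text{ good}\}\big]\ge\frac{|S|}{4\ell}$.

**Proof.** Put $\mu=|S|/\theta_{t_0}\le1$. Let $\mathbb Q$ have density $Z(t_1)$ with respect to $\mathbb P$. By the change-of-intensity formula for point processes [1], points arrive under $\mathbb Q$ with intensity $1-\varphi$ during the round.

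For active $v$, a point multiplies $y_v$ by a factor $j_v$. Here $j_v=0$ on $P_v$, and $j_v=(1-\varphi_v)/(1-\varphi)\ge1$ elsewhere. Between points,
$$y_v'=-y_v\int(1-\varphi)(j_v-1).\tag{3}$$
Thus each $y_v$ is a $\mathbb Q$-martingale, and $\mathbb E_{\mathbb Q}\sum_{v\in S}y_v=\mu$.

With sums again over active demands, define
$$y(\zeta)=\sum_{u:\,\zeta\in P_u}y_u,\qquad\pi_v(\zeta)=\sum_{u\text{ near }v:\ \zeta\in P_u}\alpha_u,\qquad W=\int\varphi(\zeta)y(\zeta)\,d\zeta.$$
Since nearness is symmetric,
$$\sum_{v\text{ active}}y_v\pi_v(\zeta)=\sum_{u:\,\zeta\in P_u}\alpha_uh_u\le y(\zeta)/2.\tag{4}$$
Moreover, $0\le\varphi-\varphi_v\le\min\{\varphi,\pi_v\}$. Outside $P_u\cup P_v$, this gives
$$(1-\varphi)(j_u-1)(j_v-1)\le2\varphi\pi_v.\tag{5}$$

*Step 1: enough mass has $q_v\le2$.* Use the convention $0\ln0=0$. For active $v$, equation (3) shows that the drift of $y_v\ln q_v$ is
$$y_v\Big(\int(1-\varphi)(j_v\ln j_v-j_v+1)-1\Big)\le y_v\Big(-\int_{P_v}\varphi+\int\varphi\pi_v\Big).$$
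The inequality uses (5) and $j\ln j-j+1\le(j-1)^2/2$ for $j\ge1$.

By (4), the drift of $\sum_{v\in S}y_v\ln q_v$ is at most $-W/2$. This sum starts at zero and is always at least $-2\ell\sum_{v\in S}y_v$. Therefore
$$\mathbb E_{\mathbb Q}\int_{t_0}^{t_1}W\,dt\le4\ell\mu.\tag{6}$$
Let $\mu'=\mathbb E_{\mathbb Q}\sum_{v\in S}y_v\mathbf 1\{q_v\le2\}$, evaluated at $t^*$. Since $\sum_{v\in S} y_v\ln q_v$ has nonpositive expectation, $(\mu-\mu')\ln2\le2\ell\mu'$. Hence $\mu'\ge\mu/(3\ell)$.

*Step 2: $Z$ rarely reaches $K_0$.* The drift of $\ln Z$ is
$$\int\big(\varphi+(1-\varphi)\ln(1-\varphi)\big)\le\int\varphi^2\le LW/2,$$
because $\varphi(\zeta)\le Ly(\zeta)/2$. By (6), $\mathbb E_{\mathbb Q}\ln Z(t_1)\le2L\ell\mu$. Also $\mathbb E_{\mathbb Q}[1/Z(t_1)]=1$. Markov's inequality for the nonnegative variable $\ln Z-1+1/Z$ gives
$$\mathbb Q(Z(t_1)=K_0)\le\frac{2L\ell\mu}{\ln K_0-1}=O(\mu/\ell^2).$$
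By (2), the active demands have total $y$-mass at most $2$. Thus the expected mass stopped for this reason is $O(\mu/\ell^2)$.

*Step 3: little active mass has $h_v>\varepsilon$.* Set $\psi_{uv}=0$ for far pairs. For near pairs, set
$$\psi_{uv}=\min\{2,\,2+\log_K(\delta_{uv}s_t)\}\in[1,2].$$
For a near pair, $\psi_{uv}'\le\delta_{uv}-1/(s_t\ln K)$. Indeed, the derivative is $-1/(s_t\ln K)$ when $\delta_{uv}s_t<1$, and zero when $\delta_{uv}s_t>1$. Define
$$\tilde h_v=\varepsilon+\sum_{u\text{ active}}\psi_{uv}y_u,\qquad\Phi=\sum_{v\text{ active}}y_v\ln(\tilde h_v/\varepsilon).$$
Then $\Phi\ge0$ and $\Phi(t_0)\le\mu\ln(1+2L)\le2\ell\mu$. The potential $\Phi$ can only decrease when a demand stops or a pair becomes far.

Concavity of the logarithm and (3) bound the remaining drift of $\Phi$ by
$$\sum_v\frac{y_v}{\tilde h_v}\sum_{u\text{ near }v}y_u\Big(\psi_{uv}'+\psi_{uv}\int(1-\varphi)(j_u-1)(j_v-1)\Big),$$
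where both sums range over active demands. The integrand is at most $1$ on $P_u\cap P_v$ and nonpositive on the symmetric difference. Elsewhere it satisfies (5). Using (4), the drift is at most
$$3\sum_v\frac{y_v}{\tilde h_v}\sum_{u\text{ near }v}y_u\delta_{uv}+W-\frac1{s_t\ln K}\sum_v\frac{y_vh_v}{\tilde h_v}.$$
The double sum is at most
$$\int\sum_{v:\,\zeta\in P_v}2\alpha_v\min\{h_v,y(\zeta)\}\,d\zeta\le\int y(\zeta)\min\Big\{1,2\sum_{v:\,\zeta\in P_v}\alpha_v\Big\}\,d\zeta=2W.$$
Furthermore, $h_v/\tilde h_v\ge1/3$ whenever $h_v>\varepsilon$. Integrating over the round, and using (6) and the density of $t^*$, we obtain
$$\mathbb E_{\mathbb Q}\sum_{v\text{ active at }t^*}y_v(t^*)\mathbf 1\{h_v(t^*)>\varepsilon\}\le\frac{3(2\ell+28\ell)\mu}{\ell^3}=\frac{90\mu}{\ell^2}.$$

*Conclusion.* Every demand with $0<q_v(t^*)\le2$ either forms a good pair or is counted in Step 2 or Step 3. Thus
$$\mathbb E_{\mathbb Q}\sum_{v\in S}y_v(t^*)\mathbf 1\{(v,\omega)\text{ good}\}\ge\frac\mu{3\ell}-O\Big(\frac\mu{\ell^2}\Big)\ge\frac\mu{4\ell}.$$
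Let $\sigma$ be the earlier of $t^*$ and the time at which $v$ stops. The term for $v$ is determined by time $\sigma$. On the history up to $\sigma$, the density of $\mathbb Q$ is $Z(\sigma)$, and the density of $\mathbb P^v$ is $\mathrm e^{\sigma-t_0}\mathbf 1\{v\text{ not hit by }\sigma\}$. Hence the term for $v$ equals $\theta_{t_0}^{-1}\mathbb E^v[G_v(t^*)\mathbf 1\{(v,\omega)\text{ good}\}]$, which proves the lemma. □

We now write $Z_\omega$ and $G_{v,\omega}$ to show the dependence on $\omega$. The same $t^*$ is used for every $\omega$.

**Lemma 7.** *There are a set $A'\subseteq A$, determined by time $t_1$, and a random function $z\ge0$ on $\Omega$, determined by time $T$, such that:*

1. *$\sum_{v\in A}a_v\mathbb P^v(v\in A')\ge a(A)/(20\ell)$;*
2. *$\mathbb Ez(\omega)=O(\ell^{-4})$ for every $\omega$;*
3. *$\mathbb P^v\big(v\in A',\ v\text{ alive at }T,\ \int_{P_v}z<1\big)\le\lambda^{-2}$ for every $v\in A$.*

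**Proof.** *Property 1.* Define
$$\Gamma_v=\frac1\beta\int_{C_v}G_{v,\omega}(t^*)\mathbf 1\{(v,\omega)\text{ good}\}\,d\omega,\qquad A'=\Big\{v\in A:\Gamma_v\ge\frac1{8\ell}\Big\}.$$
The number $a_v$ is constant on each $S(\omega)$. Integrating Lemma 6 therefore gives $\sum_{v\in A}a_v\mathbb E^v\Gamma_v\ge a(A)/(4\ell)$.

Let $\bar G_v\ge\Gamma_v$ be the same average without the indicator. It has mean one under $\mathbb P^v$. Since $\alpha_u\le L/\theta_t$ and $2K_0L\le K^{1/3}$, Lemma 5 bounds its variance by $\lambda^{-3}$. Property 1 now follows from
$$\Gamma_v\le\frac1{8\ell}+2\cdot\mathbf 1\{v\in A'\}+(\bar G_v-1)^2.$$

*Property 2.* Fix $\omega$. A random *slot* contains each demand $u$ active at $t^*$ with probability $y_u(t^*)/2\le1/\theta_{t^*}$, and is otherwise empty. By (2), these probabilities sum to at most one.

For a tuple $J$ of slots, let $\Pi_J(t)$ be the union of the sets $P_u$ over its members alive just before $t$. For $t\ge t^*$, define
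$$U_J(t)=\exp\Big(\int_{t^*}^t|\Pi_J(t')|\,dt'\Big)\,\mathbf 1\{\text{no point }(\zeta,t')\text{ with }t^*<t'\le t\text{ has }\zeta\in\Pi_J(t')\}.$$
This is a martingale starting at one. Let $U_\omega$ be the average of $U_J(T)$ over tuples of $L$ independent slots. Put
$$z_0(\omega)=\lambda^{-2}\sup_tZ_\omega(t)+\frac{2\lambda}LZ_\omega(t^*)U_\omega,\qquad z=128\ell^2z_0.$$
The maximal inequality gives $\mathbb E\sup_tZ_\omega(t)\le1+\ln K_0$. Also $\mathbb E[Z_\omega(t^*)U_\omega]=1$. Hence $\mathbb Ez_0(\omega)=O(\ell^{-6})$, which proves property 2.

*Property 3.* Work under $\mathbb P^v$, conditioned on the history up to $t^*$, and suppose that $v\in A'$. If $v$ is alive at $T$, then no pair $(v,\omega)$ has type (a). A pair of type (b) satisfies $z_0(\omega)\ge G_{v,\omega}(t^*)$, by the first term of $z_0$.

Consider a pair of type (c). Define $U_J^v$ like $U_J$, with $\Pi_J\setminus P_v$ in place of $\Pi_J$. For a tuple $J$ of $L-1$ independent slots, put
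$$B_\omega(t)=\mathbb E_J\big[U_J^v(t)\,\mathbf 1\{\text{all members of }J\text{ are far from }v\text{ at }t^*\}\big].$$
This is a $\mathbb P^v$-martingale, and $B_\omega(t^*)=(1-h_v(t^*)/2)^{L-1}\ge1/2$.

If $v$ is alive at $T$, then $U_{J+v}(T)=\mathrm e^{T-t^*}U_J^v(T)$. Count only the $L$-tuples that have $v$ in one slot and no near demand in another. This gives
$$U_\omega\ge\frac{Ly_v(t^*)}2\,\mathrm e^{T-t^*}B_\omega(T)=\frac{Lq_v(t^*)}{2\lambda}B_\omega(T),$$
and therefore
$$z_0(\omega)\ge G_{v,\omega}(t^*)B_\omega(T).\tag{7}$$

To apply Lemma 5, we stop $B_\omega$ before it becomes too large. Let $Y_\omega(t)$ be the average of $U_J^v(t)$ over a single slot. The measure of a union is at most the sum of the measures, so $B_\omega\le Y_\omega^{L-1}$.

The martingale $Y_\omega$ starts at one and has no upward jumps. Each alive demand contributes at most $1/\theta_t$ to it, so by (2) the alive demands contribute at most one in total. All other contributions remain constant. Once $Y_\omega$ reaches an integer $i$, the process $Y_\omega-(i-1)$ is therefore a nonnegative martingale starting at one. It reaches $2$ with probability at most $1/2$. Thus the first time $\sigma_\omega$ at which $Y_\omega=L^2$ satisfies
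$$\mathbb P^v(\sigma_\omega\le T)\le2^{1-L^2}.$$

Let $F_\omega(t)=G_{v,\omega}(t^*)B_\omega(\min\{t,\sigma_\omega\})$ for pairs of type (c), and let $F_\omega=0$ otherwise. By a union bound over the slots, a point at $\zeta$ changes $F_\omega$ by at most $2K_0L\cdot L^{2(L-2)}/\theta_t$ for each alive far demand $u\in S(\omega)$ with $\zeta\in P_u$. Since $2K_0L^{2L}\le K^{1/3}$, Lemma 5 applies. Moreover, $F_\omega(T)$ exceeds the right side of (7) by at most $K^{1/3}\mathbf 1\{\sigma_\omega\le T\}$, and this has expectation at most $\lambda^{-3}$.

Apply Chebyshev's inequality to the average of $F_\omega(T)$ over $C_v$, and Markov's inequality to the average of this excess. Allow an error of $1/(64\ell)$ in each. Outside an event of probability $O(\ell^2\lambda^{-3})\le\lambda^{-2}$, if $v$ is alive at $T$, then
$$\frac1\beta\int_{C_v}z_0\ge\frac{\Gamma_v}2-\frac1{32\ell}\ge\frac1{32\ell}.$$
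It follows that $\int_{P_v}z\ge128\ell^2\beta/(32\ell)=1$. □

**Proof of Theorem 3.** Run $\lceil\ell^3\rceil$ consecutive rounds starting at time zero. They fit into $[0,T]$, because $\lceil\ell^3\rceil\ell^3\ln K=O(\lambda\ell^{15})\le\ln T$.

In each round, let $A$ consist of the alive demands that belong to no earlier set $A'$. Add up the functions $z$ supplied by Lemma 7. By property 2, their total expected cost is $O(c\cdot x/\ell)$.

A demand alive at $t_0$ avoids being hit during the round with probability $\mathrm e^{-(t_1-t_0)}$. By property 1, the quantity $\mathrm e^{t_0}\,\mathbb E\,a(A)$ is therefore multiplied by at most $1-1/(20\ell)$ from one round to the next. It starts at no more than $2m(V)$.

For each demand that is alive and still uncovered at $T$, buy an item from its core, at cost at most $a_v$. By property 3, the expected cost of these purchases is at most
$$2m(V)\,\mathrm e^{-T}\big(\mathrm e^{-\ell^2/20}+\lceil\ell^3\rceil\lambda^{-2}\big)=O(m(V)/\theta_0).$$
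Adding the costs for discarded and cleaned demands proves the theorem. □

We now combine Theorem 3 with Section 3. Set
$$T=(\ln k)^{1/4},\qquad\lambda=\frac{\ln T}{(\ln\ln T)^{16}},\qquad\ell=\ln\lambda,\qquad\xi=1/T.$$
For large $k$, these values satisfy the conditions of Theorem 3, and $4\log_2(1/\xi)\le\lambda^2$. Also $\ln(\lambda/\ell)\ge\ln\ln T-17\ln\ln\ln T$, so
$$t_k\ge\ln k-\ln(\lambda/\ell)+4.\tag{8}$$

**Lemma 8.** *For sufficiently large $k$, the set $R$ chosen in line 2 satisfies*
$$\mathbb E\,c(R)\le t_kX,\qquad\mathbb E\,g(R)\le\lambda X,\qquad\mathbb E\,\mathrm{LP}(R)=O(X/\ell).$$

**Proof.** The first bound is immediate. We can couple $R$ so that it contains every item of $R_{t_k}$. Both $g$ and $\mathrm{LP}$ are nonincreasing, so it suffices to prove the other bounds for $R_{t_k}$. Theorem 1 gives $g(\varnothing)\le kX$. The second bound then follows from Lemma 1 and (8).

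For the third, put $\bar t=\ln k-T-\ln(\lambda/\ell)$. For large $k$,
$$k\mathrm e^{-\bar t}=\lambda\mathrm e^T/\ell,\qquad\gamma\bar t\ge T^2/6000.$$
Apply Lemma 4 at time $\bar t$ to each $M_i$. Let $V$ and $D$ collect all the resulting demands and items. Then
$$\mathbb E\,m(V)\le\frac{200\lambda\mathrm e^TX}\ell,\qquad\mathbb E\,c(D)\le\frac{200\lambda\mathrm e^{T-T^2/6000}X}\ell=O(X/\ell).$$

Let $R'$ consist of the arrivals in the next $T/(1-2\xi)\le T+4$ units of time. By (8), this period ends no later than $t_k$. The multiset $R'$ is independent of $R_{\bar t}$, and it is distributed as a sample of duration $T$ at rates $x/(1-2\xi)$.

Apply Theorem 3 with these rates, conditionally on $R_{\bar t}$. It gives a vector $y$ covering the demands missed by $R'$, and its unconditional expected cost is $O(X/\ell)$. By Lemma 4, the vector $y+\mathbf 1_{R'}+\mathbf 1_D$ is feasible for every $M_i/R_{\bar t}$. Hence $y+\mathbf 1_D$ is feasible for every $M_i/R_{t_k}$. □

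### 4.3. Main part

It remains to bound the cost of the greedy step. The argument is a fractional counterpart of [7, Lemmas 4 and 6].

**Lemma 9.** *Started from any set $R$, line 3 produces a common spanning set at additional cost at most $g(R)/\lambda+\ell\,\mathrm{LP}(R)$.*

**Proof.** Let $F\supseteq R$ be the current set, with $g(F)>0$. An item $e$ in a cheapest base of some $M_i/F$ reduces $g$ by at least $c_e$. So the best ratio in line 3 is at least $1$.

An optimal solution for $\mathrm{LP}(R)$ is feasible for every $M_i/F$. Summing Lemma 1 over $i$ shows that the best ratio is also at least $g(F)/\mathrm{LP}(R)$. The chosen item therefore costs at most
$$\big(g(F)-g(F+e)\big)\min\{1,\mathrm{LP}(R)/g(F)\}.$$
The total cost is at most
$$\int_0^{g(R)}\min\{1,\mathrm{LP}(R)/u\}\,du\le\frac{g(R)}\lambda+\mathrm{LP}(R)\ln\lambda.$$
The loop ends after at most $|N|$ steps with $g=0$. Since $c>0$, the final set spans every $M_i$. □

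**Theorem 4.** *There are absolute constants $k_0$ and $C$ with the following property. For the 2-stage stochastic matroid base problem with $k\ge k_0$ explicit scenarios, nonnegative rational costs and an independence oracle, Algorithm 1 runs in polynomial time and yields a solution of expected cost at most*
$$\big(\ln k-\ln\ln\ln k+17\ln\ln\ln\ln k+C\big)X,$$
*where the LP value $X$ is at most the optimum. The same guarantee holds for the minimum-cost common spanning set of any $k\ge k_0$ matroids.*

**Proof.** The LP is solvable in polynomial time, and evaluating $g$ takes $k$ minimum-cost base computations. By Lemmas 8 and 9, the output is always a common spanning set, and its expected cost is at most
$$t_kX+X+\ell\cdot O(X/\ell)=(t_k+O(1))X.$$
Section 2 converts this set into a two-stage solution of no greater cost. □

**Remark.** The leading constant is optimal even for graphic matroids, by a set cover reduction of the kind used in [5].

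Given sets $S_1,\dots,S_n$ covering $\{1,\dots,k\}$, take vertices $0,\dots,n$ and $k$ equally likely scenarios. Add edges $0j$ with first-stage cost $1$ and prohibitive second-stage costs. Also add a complete graph on the same vertices, with prohibitive first-stage costs. In scenario $i$, an edge of this complete graph is prohibitively expensive if it leaves $\{j:i\in S_j\}$, and is free otherwise.

A solution avoids all prohibitive costs exactly when its first-stage edges $0j$ describe a set cover. By the hardness of set cover [6], approximation within $(1-\eta)\ln k$ is therefore NP-hard for every fixed $\eta>0$, when $k$ is part of the input.
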